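# Near-Minimax Active Learning of Controllable Nonparametric Dynamics from Noisy Sensors Using a Prior Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many transitions are needed to learn a controlled system on a torus to uniform accuracy $\varepsilon$. The system differs from a smooth prior model by a small $s$-Hölder function, $s>1$, and the prior is controllable in both states and tangent directions. Sensors carry Gaussian noise of fixed size. Transitions carry Gaussian noise of known size $\omega\le1$ and an unmodeled disturbance bounded by a small multiple of $\varepsilon$. Let $d_x$ and $d$ be the state and state-action dimensions. When initial states can be chosen, the answer is $\varepsilon^{-2-d/s}$ if the maximal Lyapunov exponent of the prior is negative, and $\varepsilon^{-d/s}(1+\omega^2/\varepsilon^2)$ if it is positive. The latter is the cost of learning with perfect sensors. With a fixed initial state, an additional $\varepsilon^{-2-d_x/s}$ transitions are necessary and sufficient, provided $\omega\le\varepsilon^{1/s}/\log(1/\varepsilon)$. For analytic priors, the fixed-start cost becomes superpolynomial once $\omega\ge\varepsilon^{1/s}\log(1/\varepsilon)$.

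## I. Introduction

An imperfect physical model can serve as a first estimate of unknown dynamics, and it can also be used to plan the experiments that correct it. Miller, Thorpe, and Topcu [1] pursue the second use. They plan trajectories along which the data are expected to disagree with a prior model, and they replace the prior by the learned model after every episode. Their analysis concerns consistency on a finite state-action space. It leaves open how much such planning can save.

We answer this question for nonparametric dynamics observed through noisy sensors. The learner uses its current model to plan trajectories that *magnify* the discrepancy before the sensor reads it. Whether this is possible depends on the sign of the maximal Lyapunov exponent $\lambda$ of the prior.

Guarantees for active learning of nonlinear dynamics usually assume that states are observed exactly. Mania, Jordan, and Recht [2] obtain a parametric rate when the features are known, and OpAx [3] covers Gaussian process models. In these works the trajectory constraint is an obstacle, and the aim is to match regression with freely chosen samples. For Hölder functions the regression rate is $n^{-s/(2s+d)}$ up to logarithms [4], and adaptive sampling does not improve it [5]. Rates of this type also govern uncontrolled differential equations observed with noise at prescribed times [6]. Gaussian errors in the covariates slow regression to logarithmic rates [7].

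The idea that instability helps estimation is not ours. It appears in parameter estimation for deterministic systems [8], in linear identification [9], and in work on identifiability [10]. Repeated magnification of a residual error is the principle of Schalkwijk–Kailath coding [11], and a related principle underlies Heisenberg-limited Hamiltonian learning [12]. These works do not give minimax rates for an unknown nonparametric controlled system with both process and sensor noise.

Our main contribution is the following table of sample complexities, where $\ell=\log(1/\varepsilon)$. It holds in the model of Section II, for a sufficiently accurate prior satisfying Assumption 1. Upper bounds for a single trajectory also require a contracting input sequence (Assumption 2). In the first two rows, the upper and lower bounds agree to within a factor $O(\ell^3)$.

| Protocol | $\lambda<0$ | $\lambda>0$ |
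|---|---|---|
| Chosen starts, $0\le\omega\le1$ | $\varepsilon^{-2-d/s}$ | $\varepsilon^{-d/s}(1+\omega^2/\varepsilon^2)$ |
| Fixed start or single trajectory, $\omega\le\varepsilon^{1/s}/\ell$ | $\varepsilon^{-2-d/s}$ | $\varepsilon^{-d/s}(1+\omega^2/\varepsilon^2)+\varepsilon^{-2-d_x/s}$ |
| Fixed start or single trajectory, $\omega\ge\varepsilon^{1/s}\ell$, analytic prior | superpolynomial | superpolynomial |

For example, with chosen starts, $\lambda>0$, and $\omega=0$, planned trajectories attain the interpolation rate $n^{-s/d}$ up to logarithms. They are thus polynomially more informative than freely chosen one-step samples. We also show that knowing how the input enters a second-order system removes the term $\varepsilon^{-2-d_x/s}$ from the fixed-start rate.

Section II sets up the problem. Section III gives the sampling method and proves the bounds. Section IV verifies the assumptions for two systems, including an under-actuated pendulum.

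## II. Preliminaries & Problem Statement

### A. Problem Statement

Let $\mathcal X=(\mathbb R/2\pi\mathbb Z)^{d_x}$, let $\mathcal U\subset\mathbb R^{d_u}$ be a compact box, and put $\mathcal Z=\mathcal X\times\mathcal U$ and $d=d_x+d_u$. Nearby points of $\mathcal X$ are subtracted as vectors. The system is

$$x_{t+1}=f(x_t,u_t)+w_t+b_t,\qquad y_{t+1}=x_{t+1}+v_t. \tag{1}$$

The noises $w_t\sim\mathcal N(0,\omega^2I)$ and $v_t\sim\mathcal N(0,\sigma^2I)$ are independent, with known $\omega\in[0,1]$ and $\sigma>0$. The disturbance $b_t$ may depend arbitrarily on the past and on $w_t$, subject to $|b_t|\le c_0\varepsilon$. It prevents a learner from relying on the noise law at precisions far finer than the target accuracy.

We are given a $C^\infty$ prior model $p_0:\mathcal Z\to\mathcal X$. For some known $s>1$ and $B>0$, the true dynamics belong to

$$\mathcal F=\{p_0+g:\ \|g\|_{C^s}\le B,\ \|g\|_\infty\le\delta_0\},$$

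where $\|\cdot\|_{C^s}$ is the Hölder norm.

A learner sees only the outputs $y_t$. It chooses inputs adaptively and may randomize. We consider three protocols, each more restrictive than the previous one.

- *Chosen starts.* The learner may begin a new episode at any time, from any state it names. Initial states are also selected by the learner in [1].
- *Fixed start.* Every episode begins at the same known state $\bar x$.
- *Single trajectory.* There is one episode, beginning at $\bar x$.

The sample complexity $n(\varepsilon)$ is the smallest total number of transitions with which some learner achieves $\|\hat f-f\|_\infty\le\varepsilon$ with probability at least $3/4$, for every $f\in\mathcal F$ and every admissible disturbance. Computation is not restricted.

Positive constants $c,C$ may depend on $p_0,s,B,\sigma,\bar x$, but never on $\varepsilon$, $\omega$, or $f$. Throughout, $\delta_0$ and $c_0$ are sufficiently small positive constants of this kind, and $\varepsilon$ is sufficiently small. We write $n(\varepsilon)\approx R$ for $cR\le n(\varepsilon)\le CR\,\ell^3$.

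We use two standard consequences of local polynomial interpolation. Let $\varphi$ be defined on a product of circles and intervals, with $C^s$ norm bounded by a constant. Then, for a regular grid of small mesh $h$,

$$\|\partial\varphi\|_\infty\le C\|\varphi\|_\infty^{1-1/s}, \tag{2}$$

$$\|\varphi\|_\infty\le C\Big(\max_{\rm grid}|\varphi|+h^s\Big). \tag{3}$$

By (2), all members of $\mathcal F$ are $C^1$-close to $p_0$ when $\delta_0$ is small. Their derivatives are uniformly Hölder continuous with exponent $\alpha=\min\{s-1,1\}$.

### B. Controllability and the Lyapunov Exponent

A *word* $\mathbf u$ is a finite sequence of inputs. For a model $m$, let $\Phi^m(x,\mathbf u)$ be the state reached from $x$ without noise. The *Jacobian* of the word is $\partial_x\Phi^m(x,\mathbf u)$. The word is *regular* if its inputs are interior to $\mathcal U$ and $\partial_{\mathbf u}\Phi^m(x,\mathbf u)$ is onto.

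**Assumption 1.** For all $x,x'\in\mathcal X$ and all nonzero $a,a'\in\mathbb R^{d_x}$, some regular word steers $x$ to $x'$ under $p_0$ and has a Jacobian $J$ with $a'^\top Ja\ne0$.

The last condition excludes invariant families of tangent subspaces, such as a stable mode decoupled from an unstable one. The maximal Lyapunov exponent of the prior is

$$\lambda=\lim_{N\to\infty}\frac1N\log\max_{x\in\mathcal X,\ \mathbf u\in\mathcal U^N}\|\partial_x\Phi^{p_0}(x,\mathbf u)\|.$$

The limit exists by submultiplicativity.

**Assumption 2** (single trajectory only). Under $p_0$, some word has a Jacobian of norm at most $1/2$ at every state.

We call this the *homing word*, by analogy with automata learning [13]. It remains a $3/4$-contraction of $\mathcal X$ under every $m\in\mathcal F$, even with small additive disturbances.

Define the *base state* $o^m$ to be $\bar x$ in the fixed-start protocol, and the fixed point of the homing word under $m$ in the single-trajectory protocol. In both cases, $|o^f-o^m|\le C\|f-m\|_\infty$.

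## III. Active Sampling by Magnifying the Discrepancy

The method proceeds in epochs. As in [1], the model learned in one epoch is the prior for the next. An epoch begins with a model $m\in\mathcal F$ and a number $\delta\in(\varepsilon,\delta_0]$ such that the discrepancy $\Delta=f-m$ satisfies $\|\Delta\|_\infty\le\delta$. Initially $m=p_0$ and $\delta=\delta_0$.

The basic step runs two experiments that lead to the same state according to $m$. Both are continued with the same highly sensitive word, and their final outputs are compared. Model errors incurred during the common continuation cancel to first order, while the gap between the two experiments is magnified. From such comparisons we estimate $\Delta$ on a grid, select a member of $\mathcal F$ that fits the estimates, and halve $\delta$.

### A. Planning with the Current Model

Consider a word of length $N$ with noise-free trajectory $\xi_0=x,\dots,\xi_N$ under $m$. Let $J_{t,t'}$ be its Jacobian from time $t$ to time $t'$. The integer constant $K$ below is fixed by Lemma 1.

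**Definition 1.** The word is a *probe at $x$ with gain $A\ge1$* if there are weights $1=\gamma_0\le\dots\le\gamma_N\le KA$ such that

$$\gamma_{t+K}\ge2\gamma_t\quad(t+K\le N),\qquad \|J_{t,t'}\|\le K\gamma_{t'}/\gamma_t\quad(t\le t').$$

The weights grow geometrically. Hence $N\le C\log(2A)$, and

$$\sum_t\gamma_t^{-1}\le2K,\qquad \sum_t\gamma_t^{-1/2}\le C,\qquad\sum_t\gamma_t^{\alpha}\le CA^\alpha. \tag{4}$$

The empty word is a probe with gain $1$.

**Lemma 1.** Under Assumption 1, there are constants $K$ and $c$ such that the following hold for every $m\in\mathcal F$.

(i) For all $x,x'$, there are at most $K$ words of length at most $K$ that steer $x$ to $x'$ under $m$, and whose Jacobians $G_j$ satisfy $\max_j|a'^\top G_ja|\ge c|a||a'|$ for all $a,a'$.

(ii) Every $x\in\mathcal X$ equals $\Phi^m(o^m,\mathbf u_x)$ for a word $\mathbf u_x$ from one of at most $K$ affine families $\mathbf u_i(\zeta)$, $\zeta\in Q=[-1,1]^{d_x}$. These families do not depend on $m$. Their words are nonempty, have length at most $K$, and have inputs at distance at least $c$ from $\partial\mathcal U$.

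(iii) If $\lambda>0$, then for all $x$ and $A\ge1$ there are at most $K$ probes at $x$ with gain $A$ whose full Jacobians $J^j$ satisfy

$$\max_j|J^ja|\ge cA|a|\quad\text{for all }a. \tag{5}$$

*Proof.* Let a regular word steer $x$ to $x'$ under $p_0$. For small $\beta>0$, embed it in an affine family $\mathbf u(\zeta)$ of interior words, of diameter $O(\beta)$, such that

$$|\Phi^{p_0}(x,\mathbf u(\zeta))-x'-\beta\zeta|\le\beta/4\quad\text{on }Q.$$

If $(x_1,x_1',m)$ is close to $(x,x',p_0)$, then the map

$$\zeta\mapsto\zeta-\beta^{-1}\big(\Phi^m(x_1,\mathbf u(\zeta))-x_1'\big)$$

sends $Q$ into itself. By Brouwer's theorem it has a fixed point, and the corresponding word steers $x_1$ to $x_1'$ under $m$. Its Jacobian is as close to the original one as we wish, provided $\beta$ and the neighborhood are small. Compactness of the set of $(x,x',a,a')$ with $|a|=|a'|=1$ now gives (i). The same argument with $x=o^{p_0}$ gives (ii).

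For (iii) we use quasi-multiplicativity, a standard tool for irreducible matrix products [14]. Applying (i) to leading singular vectors gives, for any matrices $P,P'$,

$$\max_j\|PG_jP'\|\ge c\|P\|\|P'\|. \tag{6}$$

Since $\lambda>0$, some word has a Jacobian of norm at least $8/c^3$ at some state under $p_0$. Its norm under $m$ is at least $4/c^3$ if $\delta_0$ is small. By (i) and (6), we can extend this word at both ends to a loop at $x$ of bounded length, whose Jacobian has norm at least $4/c$.

Consider this loop together with the loops that (i) supplies for $x'=x$. Let $\Gamma_k$ be the largest norm of a product of $k$ of their Jacobians. Then

$$\Gamma_{j+k}\le\Gamma_j\Gamma_k,\qquad\Gamma_{j+k+1}\ge c\,\Gamma_j\Gamma_k.$$

Put $\rho=\lim_k\Gamma_k^{1/k}$. The first inequality gives $\Gamma_k\ge\rho^k$. Iterating the second gives $c\Gamma_k\le\rho^{k+1}$. In particular, $2\le\rho\le C$.

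Let $k=\lceil\log_\rho A\rceil$. The $j$th probe is the $j$th loop from (i), followed by $k$ loops attaining $\Gamma_k$. Inequality (5) follows from (i) and $\Gamma_k\ge A$. Take $\gamma_t=\rho^i$, where $i$ is the number of loops completed by time $t$. Since $\Gamma_i\le C\rho^i$, Definition 1 holds after enlarging $K$. ∎

Probes are executed open loop on a system other than the one used to plan them. The next lemma shows that they still behave almost linearly.

**Lemma 2.** Let $\tilde f,m\in\mathcal F$ satisfy $\|\tilde f-m\|_\infty\le\delta\le r$, and let $Ar\le\theta$. Run a probe for $m$ at $x$ with gain $A$ under $\tilde f$, starting within $r$ of $x$, with additive disturbances of norm at most $r$. If $\theta$ and $\delta_0$ are small, then the resulting states $x_t$ and Jacobians $\tilde J_{t,t'}$ satisfy

$$|x_t-\xi_t|\le8K^2\gamma_tr,\qquad\|\tilde J_{t,t'}-J_{t,t'}\|\le C\nu\,\gamma_{t'}/\gamma_t,$$

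where $\nu=\theta^\alpha+\delta^{1-1/s}\log(1/\delta)$.

*Proof.* Suppose a matrix $E_i$ is added to the $i$th one-step Jacobian of the probe. Expanding the product and using the monotonicity of the weights shows that $J_{t,t'}$ changes by at most

$$K\frac{\gamma_{t'}}{\gamma_t}\Big(\exp\Big(K\sum_{t\le i<t'}\|E_i\|\Big)-1\Big). \tag{7}$$

Averaging $\partial_x\tilde f$ over the segment from $\xi_t$ to $x_t$ gives

$$x_{t+1}-\xi_{t+1}=(\partial_xm(\xi_t,u_t)+E_t)(x_t-\xi_t)+e_t,$$

where $|e_t|\le2r$ and, by (2),

$$\|E_t\|\le C\big(|x_t-\xi_t|^\alpha+\delta^{1-1/s}\big).$$

Assume that the first claim holds up to time $t$. Since $A\le1/\delta$, the bound on $N$ and (4) give $\sum_{i\le t}\|E_i\|\le C\nu$. For small $\nu$, (7) shows that the perturbed products obey the bound of Definition 1 with $2K$ in place of $K$. Variation of constants yields

$$|x_{t+1}-\xi_{t+1}|\le4K\gamma_{t+1}r\sum_i\gamma_i^{-1}\le8K^2\gamma_{t+1}r,$$

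which completes the induction. The second claim follows from (7) with $E_t=\partial_x\tilde f(x_t,u_t)-\partial_xm(\xi_t,u_t)$. ∎

### B. Measuring the Discrepancy

Every experiment below has $O(\ell)$ transitions. Choose $W=C\omega\sqrt\ell$ so that all of its process noise vectors have norm at most $W$ with probability at least $1-\varepsilon^2$. Call this the *good event*. With a large constant $C$ and a small constant $\theta$, set

$$r=C(\delta+W),\qquad A=\begin{cases}\max\{1,\theta/r\}&\lambda>0,\\1&\lambda\le0.\end{cases}$$

Then $A\delta\le1$ and, for fixed $\theta$,

$$(A\delta)^{-2}\le C\ell\,(1+\omega^2/\delta^2)\quad\text{if }\lambda>0. \tag{8}$$

When starts cannot be chosen, define the *offset* of a word by

$$D(\mathbf u)=\Phi^f(o^f,\mathbf u)-\Phi^m(o^m,\mathbf u).$$

It is $O(\delta)$ for words of bounded length.

**Lemma 3.** Let Assumption 1 hold, together with Assumption 2 for a single trajectory. Fix $\eta>0$, and take $\theta$, then $\delta_0$ and $c_0$, sufficiently small. In any epoch, each of the following quantities can be estimated to within $\eta\delta$ with probability at least $1-\varepsilon^{d+1}$.

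(a) With chosen starts and any $\omega\in[0,1]$: the value $\Delta(z)$ at any $z\in\mathcal Z$, using $C_\eta\ell^2(A\delta)^{-2}$ transitions.

(b) In the other two protocols, with $\omega\le\varepsilon^{1/s}/\ell$: the difference $D(\mathbf u)-D(\mathbf u')$, for words of length at most $K+1$ with $\Phi^m(o^m,\mathbf u)=\Phi^m(o^m,\mathbf u')$, using $C_\eta\ell^2(A\delta)^{-2}$ transitions.

(c) In the setting of (b): the offset $D(\mathbf u)$ itself, using $C_\eta\ell^2\delta^{-2}$ transitions.

*Proof.* Call a term *negligible* if our choice of $\theta,\delta_0,c_0$ makes it an arbitrarily small multiple of $A\delta$. For (c), read $A=1$.

Each experiment ends with a probe, possibly empty. Put $S(x)=\sin(x-\xi_N)$, taken coordinatewise. The statistic $\exp(\sigma^2/2)\,S(y_N)$ is bounded, and its mean given $x_N$ is $S(x_N)$. The complement of the good event therefore contributes $O(\varepsilon^2)$ to its mean, which is negligible. On a single trajectory, we precede each experiment by $\lceil C\ell\rceil$ homing words.

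It suffices to analyze an *ideal* experiment, in which $b_t=0$ and any homing starts from $o^f$. Indeed, on the good event the real and ideal states differ by $O(c_0\varepsilon+\varepsilon^2)$ at the start of the probe. By Lemma 2 and the mean value theorem, they differ by $O(A(c_0\varepsilon+\varepsilon^2))$ at its end. This is negligible, whatever happened in earlier experiments.

Thus the Azuma–Hoeffding inequality applies. For any fixed $\eta'>0$, averaging $C_{\eta'}\ell(A\delta)^{-2}$ repetitions estimates the ideal mean to within $\eta'A\delta$ plus a negligible term, with probability at least $1-\varepsilon^{d+2}$.

*Part (a).* If $A=1$, take one step from $z$. The ideal mean of

$$\exp\big((\sigma^2+\omega^2)/2\big)\sin(y_1-m(z))$$

is $\sin\Delta(z)=\Delta(z)+O(\delta^3)$, which suffices.

If $A>1$, use the probes at $m(z)$ from Lemma 1. For each probe, run two experiments. The first takes one step from $z$ and then applies the probe, which thus starts from $f(z)+w$. The second applies the probe from $m(z)+w$, where the learner draws $w\sim\mathcal N(0,\omega^2I)$ itself.

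Couple the noises of the two experiments. On the good event, Lemma 2 applies along the segment between their starting states, and $\partial S=I+O(\theta^2)$ at the terminal states. The means therefore differ by

$$J^j\Delta(z)+O(\nu A\delta+\varepsilon^2).$$

Let $V_j$ be the measured difference, and choose $a$ to minimize $\max_j|V_j-J^ja|$. By (5), $|a-\Delta(z)|\le\eta\delta$ when $\eta'$ is small.

*Parts (b) and (c).* The restriction on $\omega$ ensures that

$$\mu:=r\delta^{-1/s}\le C(\delta^{1-1/s}+\ell^{-1/2})$$

is small. In particular, $r\le\theta$ and $Ar\le\theta$.

First consider the word $\mathbf u$, including any homing. Run it under $f$ from $o^f$ and under $m$ from $o^m$. Let $x_t^f,x_t^m$ be the trajectories with a common noise sequence, and let $\xi_t^f,\xi_t^m$ be those without noise. The word has bounded length and homing contracts. So, on the good event, $|\xi_t^f-\xi_t^m|\le C\delta$, and all four trajectories stay within $r/2$ of one another.

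Let $M_t$ and $M_t'$ be the averages of $\partial_xm(\cdot,u_t)$ over the segments $[x_t^m,x_t^f]$ and $[\xi_t^m,\xi_t^f]$. The second difference $\chi_t=(x_t^f-x_t^m)-(\xi_t^f-\xi_t^m)$ starts at zero and satisfies

$$\chi_{t+1}=M_t\chi_t+(M_t-M_t')(\xi_t^f-\xi_t^m)+\Delta(x_t^f,u_t)-\Delta(\xi_t^f,u_t).$$

By (2), the forcing is at most $C(r^\alpha\delta+\delta^{1-1/s}r)\le C\mu^\alpha\delta$. The product of the $M_t$ over a homing word has norm at most $3/4$. Hence the terminal states $x^f,x^m$ satisfy

$$x^f-x^m=D(\mathbf u)+O(\mu^\alpha\delta). \tag{9}$$

Now apply a probe at $\Phi^m(o^m,\mathbf u)$, restarting the time index. For $\beta\in[0,1]$, let $x_t^\beta$ be its trajectory under $m+\beta\Delta\in\mathcal F$ from $x^m+\beta(x^f-x^m)$, again with common noise. Let $J^\beta_{t,t'}$ be the Jacobians along this trajectory. The chain rule gives

$$S(x_N^1)-S(x_N^0)=\int_0^1\partial S(x_N^\beta)\Big[J^\beta_{0,N}(x^f-x^m)+\sum_{t<N}J^\beta_{t+1,N}\Delta(x_t^\beta,u_t)\Big]d\beta.$$

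By Lemma 2 and (4), replacing $\partial S$ by $I$ and $J^\beta$ by $J$ costs $O(\nu A\delta)$. Lemma 2 and (2) also give

$$|\Delta(x_t^\beta,u_t)-\Delta(\xi_t,u_t)|\le C\delta\min\{1,\gamma_t\mu\}\le C\delta\sqrt{\gamma_t\mu}.$$

Since $\|J_{t+1,N}\|\le CA/\gamma_t$, replacing $x_t^\beta$ by $\xi_t$ costs $O(\sqrt\mu\,A\delta)$. Using (9) and taking expectations, we obtain

$$\mathbb E^fS-\mathbb E^mS=J_{0,N}D(\mathbf u)+\sum_{t<N}J_{t+1,N}\Delta(\xi_t,u_t)+\text{negligible terms}. \tag{10}$$

The learner measures $\mathbb E^fS$ and computes $\mathbb E^mS$ from its model. With the empty probe, (10) proves (c), and hence (b) when $A=1$.

If $A>1$, observe that the sum in (10) depends only on the probe. It cancels when we subtract the equations for $\mathbf u$ and $\mathbf u'$. We then recover $D(\mathbf u)-D(\mathbf u')$ through (5), as in part (a). ∎

### C. Sample Complexity Guarantees

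We now combine these measurements and prove matching lower bounds.

**Theorem 1** (chosen starts). Under Assumption 1, uniformly in $\omega\in[0,1]$,

$$n(\varepsilon)\approx\begin{cases}\varepsilon^{-d/s}(1+\omega^2/\varepsilon^2)&\lambda>0,\\ \varepsilon^{-2-d/s}&\lambda<0.\end{cases}$$

The first lower bound holds even for learners that observe the state exactly. The second holds for every $\lambda$ if episode lengths are bounded by a constant, with $c$ depending on that constant.

*Proof. Upper bounds.* In each epoch, apply Lemma 3(a) on a grid in $\mathcal Z$ of mesh $(\eta\delta)^{1/s}$. Choose $m'\in\mathcal F$ such that $m'-m$ fits all the estimates to within $\eta\delta$. When the estimates are accurate, $f$ is such a model. Inequality (3) then gives

$$\|m'-f\|_\infty\le C\eta\delta\le\delta/2$$

for a small fixed $\eta$. We stop when $\delta\le\varepsilon$.

The procedure makes $O(\varepsilon^{-d/s})$ estimates in total, so all are accurate with probability at least $3/4$. An epoch costs $O(\delta^{-d/s}\ell^2(A\delta)^{-2})$ transitions. Summing over the geometric sequence of values of $\delta$, and using (8) when $\lambda>0$, gives both upper bounds.

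*Lower bounds.* Take $b_t=0$, and fix a successful learner that uses $n$ transitions. There are $M\ge c\varepsilon^{-d/s}$ disjoint cubes in $\mathcal Z$, each supporting a bump $g$ with $\|g\|_\infty=3\varepsilon$ and $p_0+g\in\mathcal F$. Under $p_0$, one of these cubes receives at most $n/M$ visits in expectation. Let $f'=p_0+g$ for that cube.

The learner distinguishes $p_0$ from $f'$, so the two laws of its data are at total variation distance at least $1/2$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1/2$.

With common randomness, the two runs agree until the cube is visited. This gives $n\ge M/2$. If $\omega>0$, the chain rule bounds the divergence by $(n/M)\,9\varepsilon^2/(2\omega^2)$, even when all states are revealed. This gives $n\ge M\omega^2/(9\varepsilon^2)$ and proves the first lower bound.

For the second, we may assume that $\omega$ is below a small constant, since otherwise the first suffices. Number the transitions consecutively across episodes. Let $x_t'$ be the trajectory of $f'$ with the same starts, inputs, and process noise as the trajectory $x_t$ of $p_0$. Conditioning on the process noise bounds the divergence by

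$$\frac1{2\sigma^2}\sum_t\mathbb E^{p_0}|x_t-x_t'|^2. \tag{11}$$

Since $\lambda<0$, there is a length $N_0$ for which all Jacobians of $p_0$ have norm at most $1/4$. For any inputs, a block of $N_0$ steps of $f'$ is then $1/3$-Lipschitz if its noises are below a small constant. It is always $C$-Lipschitz. For small $\omega$, the resulting Lipschitz bound has second moment at most $1/4$.

Multiplying over independent blocks gives Lipschitz bounds $L_{i,t}$ for the flow of $f'$ from time $i+1$ to time $t$. They depend only on $w_{i+1},\dots,w_{t-1}$, and they satisfy $\mathbb EL_{i,t}^2\le C\varrho^{2(t-i)}$ for a constant $\varrho<1$. Replacing $p_0$ by $f'$ one transition at a time yields

$$|x_t-x_t'|\le\sum_{i<t}L_{i,t}\,|g(x_i,u_i)|.$$

Each $L_{i,t}$ is independent of $(x_i,u_i)$. The inequalities of Minkowski and Young therefore bound (11) by

$$C\sum_i\mathbb E^{p_0}|g(x_i,u_i)|^2\le C\varepsilon^2n/M.$$

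Thus $n\ge cM\varepsilon^{-2}$. If episodes have length at most $N_1$, the same calculation applies for any $\lambda$, with $L_{i,t}=C\,\mathbf 1\{t-i\le N_1\}$. ∎

Chosen starts give the learner an exact ruler for the state space. Without them, comparisons reveal only differences between offsets, and the offsets themselves must be calibrated against the sensor. This calibration involves $d_x$ variables rather than $d$.

**Theorem 2** (fixed start or single trajectory). Let Assumption 1 hold, together with Assumption 2 for a single trajectory. If $0\le\omega\le\varepsilon^{1/s}/\ell$, then

$$n(\varepsilon)\approx\begin{cases}\varepsilon^{-d/s}(1+\omega^2/\varepsilon^2)+\varepsilon^{-2-d_x/s}&\lambda>0,\\ \varepsilon^{-2-d/s}&\lambda<0.\end{cases}$$

*Proof. Upper bounds.* The functions $\zeta\mapsto D(\mathbf u_i(\zeta))$ have bounded $C^s$ norm, since each is a difference of compositions of boundedly many $C^s$ maps. Estimate them by Lemma 3(c) on a grid in $Q$ of mesh $(\eta\delta)^{1/s}$, and fit functions obeying the same norm bound. By (3), we then know $D(\mathbf u_x)$ to within $C\eta\delta$ for every $x\in\mathcal X$. This costs $O(\ell^2\delta^{-2-d_x/s})$ transitions.

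Let $z=(x,u)$ be a point of the grid in $\mathcal Z$. The concatenation $\mathbf u_xu$ and the word $\mathbf u_{m(z)}$ have the same endpoint under $m$. One use of Lemma 3(b) therefore gives $D(\mathbf u_xu)$ to within $C\eta\delta$. By definition,

$$D(\mathbf u_xu)=f(x+D(\mathbf u_x),u)-m(x,u).$$

Hence, by (2),

$$\Delta(z)=D(\mathbf u_xu)-\big[m(x+D(\mathbf u_x),u)-m(x,u)\big]+O(\delta^{2-1/s}). \tag{12}$$

This estimates $\Delta(z)$ to within $C\eta\delta$, with $C$ independent of $\eta$. The model update, the union bound, and the sum over epochs are as in Theorem 1.

*Lower bounds.* Those of Theorem 1 still apply. It remains to prove $n\ge c\varepsilon^{-2-d_x/s}$, and we may assume $n\le\varepsilon^{-2-d_x/s}$.

Take $M\ge c\varepsilon^{-d_x/s}$ disjoint cubes in $\mathcal X\setminus\{\bar x\}$ of side $C_2\varepsilon^{1/s}$. Choose one that contains at most $n/M$ of the observed states in expectation under $p_0$. Let $g$ be a smooth bump of height $C_1\varepsilon$ on this cube, and define

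$$H=\mathrm{id}+g,\qquad f'(x,u)=H\big(p_0(H^{-1}(x),u)\big).$$

We first check that $f'\in\mathcal F$. Write $H^{-1}=\mathrm{id}+\tilde g$, where $\tilde g=-g\circ H^{-1}$. Then

$$f'(x,u)-p_0(x,u)=g\big(p_0(H^{-1}(x),u)\big)+\int_0^1\partial_xp_0(x+\beta\tilde g(x),u)\,\tilde g(x)\,d\beta.$$

For small $\|g\|_{C^s}$, the composition and product rules bound the $C^s$ norm of this expression by $C\|g\|_{C^s}\le CC_1C_2^{-s}$. This is at most $B$ when $C_2$ is large relative to $C_1$. Its uniform norm is $O(\varepsilon)$, so $f'\in\mathcal F$.

Next, a word of length at most $K$ steers $\bar x$ to the peak $x^*$ of the bump under $p_0$. Since $H(\bar x)=\bar x$, the same word ends at $H(x^*)$ under $f'$. Consequently $C_1\varepsilon\le C\|f'-p_0\|_\infty$, and a large $C_1$ ensures $\|f'-p_0\|_\infty>2\varepsilon$.

Let $x_t$ follow $p_0$ with no disturbance. Then $H(x_t)$ follows (1) with dynamics $f'$ and

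$$b_t=g(p_0(x_t,u_t)+w_t)-g(p_0(x_t,u_t)).$$

With probability at least $1-\varepsilon$, all $n$ noises have norm at most $C\omega\sqrt\ell$. In that case

$$|b_t|\le C\varepsilon^{1-1/s}\omega\sqrt\ell\le C\varepsilon/\sqrt\ell\le c_0\varepsilon.$$

A successful learner must therefore distinguish noisy readings of $x_t$ from noisy readings of $H(x_t)$, and the two data laws are at total variation distance at least $1/2-\varepsilon$. Their divergence is at most

$$\frac1{2\sigma^2}\sum_t\mathbb E^{p_0}|g(x_t)|^2\le C\varepsilon^2n/M.$$

Pinsker's inequality gives $n\ge cM\varepsilon^{-2}$. ∎

This last argument is the only lower bound in the paper that uses $b_t\ne0$, and it does so only when $\omega>0$.

The restriction on $\omega$ in Theorem 2 is necessary up to logarithms. Beyond it, the deconvolution barrier of errors-in-variables regression [7] survives every choice of feedback, however unstable the system is.

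**Theorem 3** (limit of resolution). Let $p_0$ be real analytic on $\mathcal Z$, and let $\omega\in(0,1]$. With a fixed start or a single trajectory,

$$n(\varepsilon)\ge c\exp\big(c\min\{\omega^2\varepsilon^{-2/s},\ \varepsilon^{-1/s}\}\big).$$

*Proof.* Take $b_t=0$, let $\mathbf e$ be the first coordinate vector, and put $k=\lfloor c\varepsilon^{-1/s}\rfloor$. The models

$$f_\pm(x,u)=p_0(x,u)\pm2\varepsilon\sin\big(k\,\mathbf e^\top(x-\bar x)\big)\mathbf e$$

belong to $\mathcal F$ and are $4\varepsilon$ apart. We pass from $f_+$ to $f_-$ by changing the model used at one transition at a time. Transitions that begin an episode are unaffected, because the models agree at $\bar x$.

Any other transition starts from a state $x=a+w$. Condition on the learner's internal randomness and on the history before $w$ is drawn, so that $a$ is fixed. The learner reads $y=x+v$. It then either restarts, in which case the change has no effect, or applies an input $u(y)$ and produces a state $x'$. The rest of the run depends on $x$ only through $(y,x')$.

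Let $\phi_\omega$ denote the wrapped Gaussian density, and define

$$\Psi(x,\vartheta)=\phi_\omega(x-a)\,\phi_\sigma(y-x)\,\phi_\omega\big(x'-p_0(x,u(y))-2\varepsilon\sin(\vartheta)\mathbf e\big).$$

For values of $y$ that do not cause a restart, the two densities of $(y,x')$ are

$$q_\pm=\int\Psi\big(x,\ k\,\mathbf e^\top(x-\bar x)+\vartheta_\pm\big)\,dx,\qquad\vartheta_+=0,\quad\vartheta_-=\pi.$$

Expanding $\Psi=\sum_j\Psi_j(x)\exp(\mathrm ij\vartheta)$ gives

$$q_+-q_-=2\sum_{j\text{ odd}}\int\Psi_j(x)\exp\big(\mathrm ijk\,\mathbf e^\top(x-\bar x)\big)\,dx.$$

The integrands are periodic and extend holomorphically to a strip of constant width $\tau_0$. In the $j$th term, shift $x$ by $\mathrm i\tau\,\mathrm{sgn}(j)\mathbf e$, where $\tau\le\tau_0$. The exponential contributes a factor $\exp(-|j|k\tau)$.

The imaginary part of $p_0$ on the shifted contour is $O(\tau)$, and

$$|\phi_\omega(a_1+\mathrm ia_2)|\le\exp\big(|a_2|^2/(2\omega^2)\big)\,\phi_\omega(a_1)$$

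for real $a_1,a_2$. Integrating over $x'$, then $y$, then $x$, we obtain

$$\|q_+-q_-\|_{L^1}\le4\exp(C_1\tau^2/\omega^2)\sum_{j\ge1}\exp(-jk\tau).$$

Choose $\tau=\min\{k\omega^2/(2C_1),\tau_0\}$. If $k\tau<1$, the theorem is trivial. Otherwise the right side is at most $C\exp(-k\tau/2)$. The $n$ changes must together produce total variation at least $1/2$, so $n\ge c\exp(k\tau/2)$. ∎

The calibration term in Theorem 2 arises from changes of state coordinates. Structural side information can rule these out. Call the prior *second order* if $x=(q^-,q)$, both components have dimension $d_u$, and

$$p_0(x,u)=(q,\ F_0(q^-,q)+u).$$

Let $\mathcal F_2\subset\mathcal F$ consist of the models whose discrepancy has the form $(0,g(x))$. For these models the force is unknown, while the kinematics and the input gain are known.

**Theorem 4** (known actuation). Let $p_0$ be second order, satisfy Assumption 1, and have $\lambda>0$. With a fixed start and $0\le\omega\le\varepsilon^{1/s}/\ell$, the sample complexity over $\mathcal F_2$ is

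$$n(\varepsilon)\approx\varepsilon^{-d_x/s}(1+\omega^2/\varepsilon^2).$$

*Proof.* The first lower-bound argument of Theorem 1 applies with cubes in $\mathcal X$.

For the upper bound, keep $m\in\mathcal F_2$ and write $D=(D^-,D^+)$. Changing the last input of a word moves its endpoints under $f$ and $m$ equally, so it leaves $D$ unchanged. Moreover, $D^-(\mathbf uu)=D^+(\mathbf u)$, and the empty word $\varnothing$ has offset zero.

Write $a\sim a'$ if $a-a'$ can be estimated to within $C\eta\delta$ by a bounded number of uses of Lemma 3(b). Suppose $x$ and $x'$ have the same first component and are within distance $c$. Changing the last input of $\mathbf u_x$ makes it end at $x'$ under $m$, so $D(\mathbf u_x)\sim D(\mathbf u_{x'})$. A chain of bounded length removes the restriction on distance.

Let $x=(q^-,q)$ and $\bar x=(\bar q^-,\bar q)$. Put $x_1=(q^-,\bar q^-)$ and $x_2=m(x_1,u)$ for any input $u$. The first component of $x_2$ is $\bar q^-$. Therefore

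$$D^+(\mathbf u_x)\sim D^+(\mathbf u_{x_1})=D^-(\mathbf u_{x_1}u)\sim D^-(\mathbf u_{x_2})\sim D^-(\mathbf u_{\bar x})\sim D^-(\varnothing)=0.$$

One further comparison gives $D^+(\mathbf u)\sim0$ for every word of length at most $K+1$. Deleting the last input gives $D^-(\mathbf u)\sim0$ as well.

Thus (12) can be evaluated without Lemma 3(c). Since $\Delta$ does not depend on $u$, a grid in $\mathcal X$ suffices, and we conclude as in Theorem 1. ∎

## IV. Examples

### A. The Under-Actuated Pendulum

Consider the frictionless pendulum used as a benchmark in [1]. After rescaling the torque, its semi-implicit Euler discretization is

$$q_{t+1}=2q_t-q_{t-1}-\kappa\sin q_t+u_t\pmod{2\pi},\qquad|u_t|\le\bar u.$$

We take the state to be $(q_{t-1},q_t)$. Instead of bounding the velocity as the benchmark does, this identifies velocities that differ by a full turn per step. We verify the hypotheses for every $\kappa>0$ and every $\bar u>0$, however small.

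*Controllability.* We use the classical recurrence argument for conservative systems [15]. Let $T$ be the two-step map with zero input. It preserves area, so its recurrent points are dense. Interior words of length at least two are regular, and two interior inputs steer $x$ to any point within a fixed distance $c$ of $T(x)$.

From $x$ we can therefore join the orbit of a nearby recurrent point, follow it until it returns, and leave it for any state within $c/4$ of $x$. Since $\mathcal X$ is connected, every state can be steered to every other.

*Tangent directions.* The one-step Jacobian is the invertible matrix $R+c_tE$, where

$$R=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad E=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad c_t=2-\kappa\cos q_t.$$

Take an interior word of length at least four from $x$ to $x'$. By adjusting its inputs, we can vary $q_1$ and $q_2$ independently over small intervals while all other positions stay fixed. Its Jacobian is

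$$J=P(R+c_2E)(R+c_1E)P'$$

with fixed invertible matrices $P,P'$.

Suppose $a'^\top Ja$ vanished for all these variations. Then $a'^\top PMP'a=0$ for $M=R^2,RE,ER,E$. These four matrices span all $2\times2$ matrices, so $a=0$ or $a'=0$. Assumption 1 follows.

*Instability.* At the upright equilibrium, the Jacobian has determinant $1$ and trace $2+\kappa>2$. Hence $\lambda>0$.

Theorem 4 now applies. With a fixed start and $\omega\le\varepsilon$, a small unknown $C^s$ force can be learned from $O(\varepsilon^{-2/s}\ell^3)$ transitions. One-step sampling needs at least $c\varepsilon^{-2-2/s}$ transitions, even with free access to every state, by the bounded-episode argument of Theorem 1 with cubes in $\mathcal X$.

### B. A System on Both Sides of the Transition

On the circle, let

$$p_0(x,u)=u^{(1)}+u^{(2)}\sin(x+u^{(3)}),\qquad|u^{(1)}|,|u^{(3)}|\le2\pi,\quad|u^{(2)}|\le\beta.$$

For every $\beta>0$, words of length one verify Assumption 1, and any input with $u^{(2)}=0$ verifies Assumption 2. Here $\lambda=\log\beta$.

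Take $\omega=0$ and a single trajectory. By Theorem 2, the sample complexity is, up to logarithms, $\varepsilon^{-2-4/s}$ for $\beta<1$ and $\varepsilon^{-4/s}+\varepsilon^{-2-1/s}$ for $\beta>1$.

## V. Conclusion

For dynamics near a prior satisfying Assumption 1, the sign of the prior's Lyapunov exponent decides whether planning can overcome sensor noise. With chosen starts and a positive exponent, noisy sensors cost only logarithmic factors more than perfect ones. Without chosen starts, the learner must also calibrate its state coordinates, and for analytic priors process noise prevents polynomial-cost learning at accuracies much finer than $\omega^s$.

The critical case $\lambda=0$ remains open. So does the necessity of the calibration term when $\omega>0$ and $b_t$ is known to vanish. Our bounds count transitions only, and we have not shown that the planning and fitting steps can be carried out efficiently.

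## References

[1] K. S. Miller, A. J. Thorpe, and U. Topcu, "Active learning of dynamics using prior domain knowledge in the sampling process," arXiv:2403.17233, 2024.

[2] H. Mania, M. I. Jordan, and B. Recht, "Active learning for nonlinear system identification with guarantees," *J. Mach. Learn. Res.*, vol. 23, 2022.

[3] B. Sukhija, L. Treven, C. Sancaktar, S. Blaes, S. Coros, and A. Krause, "Optimistic active exploration of dynamical systems," in *Adv. Neural Inf. Process. Syst.*, 2023.

[4] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," *Ann. Statist.*, vol. 10, 1982.

[5] R. Castro, R. Willett, and R. Nowak, "Faster rates in regression via active learning," in *Adv. Neural Inf. Process. Syst.*, 2005.

[6] C. Schötz and M. Siebel, "Lower bounds for nonparametric estimation of ordinary differential equations," arXiv:2407.14993, 2024.

[7] J. Fan and Y. K. Truong, "Nonparametric regression with errors in variables," *Ann. Statist.*, vol. 21, 1993.

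[8] W. Horbelt and J. Timmer, "Asymptotic scaling laws for precision of parameter estimates in dynamical systems," *Phys. Lett. A*, vol. 310, 2003.

[9] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," in *Conf. Learning Theory*, 2018.

[10] Z. Shumaylov, P. Zaika, P. Scholl, G. Kutyniok, L. Horesh, and C.-B. Schönlieb, "When is a system discoverable from data? Discovery requires chaos," arXiv:2511.08860, 2025.

[11] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[12] H.-Y. Huang, Y. Tong, D. Fang, and Y. Su, "Learning many-body Hamiltonians with Heisenberg-limited scaling," *Phys. Rev. Lett.*, vol. 130, 2023.

[13] R. L. Rivest and R. E. Schapire, "Inference of finite automata using homing sequences," *Inf. Comput.*, vol. 103, 1993.

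[14] D.-J. Feng, "Lyapunov exponents for products of matrices and multifractal analysis. Part II: General matrices," *Israel J. Math.*, vol. 170, 2009.

[15] C. Lobry, "Controllability of nonlinear systems on compact manifolds," *SIAM J. Control*, vol. 12, 1974.
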